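# Sharp Bounds on the Rate of Convergence of the Pshenichnyi Linearization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pshenichnyi method with exact line search is studied on finite minimax problems with $C^2$ data and curvature bounds $m<M$. Under the hypotheses of Wiest and Polak, the worst-case convergence ratio of the function values is determined for all admissible proximal weights. The worst-case root rate is shown to be strictly smaller, and it is found in closed form when the weights are not too small (roughly $2\sqrt{mM}$ or more, if they are equal). One strongly convex problem in three variables attains both values. The bounds persist under quadratic growth alone at an isolated minimizer, provided that the weights lie in $[2m,M]$ and, for the root rate, that the step sizes are confined to $[0,2]$.

## 1. Introduction

This paper concerns the minimax problem

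$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\mathbf p}f^j(x),\qquad \mathbf p\triangleq\{1,\dots,p\}, \tag{1}$$

with smooth functions $f^j$. The linearization method of Pshenichnyi (Ref. 1) searches along the vector $h$ which minimizes the largest of the models

$$\phi^j(h\,|\,x)\triangleq f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac12\gamma_j\|h\|^2, \tag{2}$$

where the weights $\gamma_j>0$ are fixed. For an infinite sequence converging to a minimizer $\hat x$ with value $\hat\psi$, the *convergence ratio* and the *root rate* are

$$Q\triangleq\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi},\qquad R\triangleq\limsup_{i\to\infty}\,(\psi(x_i)-\hat\psi)^{1/i}.$$

The first describes the worst steps in the tail of the sequence. The second governs the number of iterations needed for high accuracy.

Wiest and Polak (Ref. 2; see also Refs. 3 and 4) proved, without strict complementary slackness, that an exact line search gives $Q\le1-\delta m/M$. Here $M$ bounds the Hessians of the $f^j$, and $m$ bounds every Lagrangian Hessian from below on a certain subspace. The factor $\delta=\underline\gamma/\bar\gamma\le1$ compares the smallest weight $\underline\gamma$ with the largest average $\bar\gamma$ of the weights under an optimal multiplier.

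Later work has mostly weakened the assumptions needed for linear convergence. Anitescu (Ref. 5) obtained R-linear convergence of a related penalty method under quadratic growth and a constraint qualification. Drusvyatskiy and Lewis (Ref. 6) analyzed the more general prox-linear method under an error bound, with a better rate under tilt stability. Bai and Mei (Ref. 7) gave explicit rates for fixed steps on regular equality constrained problems.

Exact worst-case rates are known for simpler methods. On strongly convex problems, the Kantorovich ratio $((M-m)/(M+m))^2$ is exact for steepest descent with exact line search (Ref. 8), and for the proximal gradient method with an exact search over its step parameter (Ref. 9). We know of no corresponding result for problem (1).

In Section 3, we show that the hypotheses of Ref. 2 imply

$$Q\le q\triangleq1-\Big(\frac{1+\delta}{2}\Big)^2\frac mM. \tag{3}$$

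This is smaller than the earlier bound whenever $\delta<1$. Unequal weights thus cost at most a factor of four in $1-q$, rather than the factor $1/\delta$. Our main result concerns the root rate. If also $\bar\gamma(\underline\gamma-m)\ge4mM$, then

$$R\le\rho^2,\qquad \rho\triangleq1-\frac{(1+\delta)\,m}{M+\bar\gamma+\sqrt{(M+\bar\gamma)^2-(M+m)(\bar\gamma+\underline\gamma)}}. \tag{4}$$

For equal weights $\gamma$, this reads

$$R\le\Big(1-\frac{2m}{M+\gamma+\sqrt{M^2+\gamma^2-2m\gamma}}\Big)^2 .$$

For the remaining weights, we obtain a bound on $R$ which is still strictly below $q$. Theorem 3.2 also covers problems having only quadratic growth, with weights at least $2m$ and, for $R$, steps in $[0,2]$.

In Section 4, we construct, for all values of the parameters, a problem on which $Q=q$ and $R=\rho^2$. Since $\rho>1-m/M$, the method can be strictly slower than the Kantorovich ratio. As an illustration, take $m=1$, $M=100$, $\underline\gamma=10$, $\bar\gamma=50$. The bound of Ref. 2 is $0.998$, whereas the worst cases are $Q=0.9964$ and $R\approx0.9914$. In Section 5, we improve the bound of Ref. 2 for the Armijo rule.

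Three of our tools are borrowed. Rescaling toward the critical cone is standard in second-order optimality theory (Ref. 10). Potential functions containing a squared distance are common; one is used for a related method in Ref. 7. Tight bounds are obtained in Refs. 8 and 9 by adding inequalities with well-chosen multipliers, and the proof of Lemma 3.3 proceeds in that manner.

## 2. The Linearization Algorithm

Let $I$ be a closed interval containing $[0,1]$. The algorithm of Ref. 2 corresponds to $I=\mathbb R$.

**Algorithm 2.1:**

*Data:* $x_0\in\mathbb R^n$; weights $\gamma_j>0$; $i=0$.

*Step 1:* Find $h_i=h(x_i)$, where $h(x)\triangleq\arg\min_h\max_{j}\phi^j(h\,|\,x)$.

*Step 2:* Find $\lambda_i\in\arg\min_{\lambda\in I}\psi(x_i+\lambda h_i)$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ∎

Let $\theta(x)\triangleq\max_j\phi^j(h(x)\,|\,x)-\psi(x)$. For $\mu$ in the unit simplex, let $\gamma(\mu)\triangleq\sum_j\mu^j\gamma_j$. By the optimality conditions for Step 1, there is a nonempty set $U(x)$ of such vectors $\mu$ satisfying

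$$\sum_j\mu^j\nabla f^j(x)=-\gamma(\mu)h(x),\qquad \mu^j>0\ \Rightarrow\ \phi^j(h(x)\,|\,x)=\psi(x)+\theta(x). \tag{5}$$

For $\mu\in U(x)$, put $e=\psi(x)-\sum_j\mu^jf^j(x)\ge0$, and let $\underline\gamma\triangleq\min_j\gamma_j$. Averaging the models with the coefficients $\mu^j$ gives

$$\theta(x)=-e-\tfrac12\gamma(\mu)\|h(x)\|^2. \tag{6}$$

Consequently, for every $j$,

$$f^j(x)+\langle\nabla f^j(x),h(x)\rangle\le\psi(x)-e-\tfrac12(\gamma(\mu)+\underline\gamma)\|h(x)\|^2. \tag{7}$$

Because the subproblem is strongly convex, $h(\cdot)$ is continuous, and so $U(\cdot)$ has a closed graph. At a local minimizer $\hat x$ we have $h(\hat x)=0$, and $U(\hat x)$ is the usual set of optimal multipliers. Writing $F^j$ for the Hessian of $f^j$, we define

$$\bar\gamma\triangleq\max_{\mu\in U(\hat x)}\gamma(\mu),\qquad\delta\triangleq\underline\gamma/\bar\gamma,\qquad H(\mu)\triangleq\sum_j\mu^jF^j(\hat x).$$

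Let $B$ be the span of those $\nabla f^j(\hat x)$ for which $\mu^j>0$ for some $\mu\in U(\hat x)$. The critical cone is

$$C\triangleq\{d:\langle\nabla f^j(\hat x),d\rangle\le0\text{ whenever }f^j(\hat x)=\hat\psi\}.$$

If $d\in C$ and $\mu\in U(\hat x)$, the nonpositive numbers $\mu^j\langle\nabla f^j(\hat x),d\rangle$ sum to zero. Hence $C\subset B^\perp$.

## 3. Rate of Convergence Using an Exact Line Search

The result to be improved is the following.

**Theorem 3.1:** (Ref. 2, Theorem 3.2) *Suppose that*

*(i) the $f^j$ are of class $C^2$, with $\|F^j(x)\|<M$ for all $x$ and $j$,*

*(ii) the set $\{x:\psi(x)\le\psi(x_0)\}$ is bounded and contains only one stationary point $\hat x$,*

*(iii) $\langle h,H(\mu)h\rangle>m\|h\|^2$ for all $\mu\in U(\hat x)$ and all nonzero $h\in B^\perp$,*

*(iv) $0<m<\gamma_j<M$ for all $j$.*

*Then Algorithm 2.1 with $I=\mathbb R$ converges to $\hat x$, and it either terminates or has $Q\le1-\delta m/M$.* ∎

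Our assumptions are local.

**Hypothesis 3.1:** The $f^j$ are of class $C^2$, and there are constants $0<m<M$ such that no $F^j(\hat x)$ has an eigenvalue above $M$, and

$$\liminf_{x\to\hat x}\frac{\psi(x)-\hat\psi}{\frac12\|x-\hat x\|^2}\ge m. \tag{8}$$

**Hypothesis 3.2:** We have $\nu m\le\gamma_j\le M$ for all $j$, where either $\nu=2$, or $\nu=1$ and

$$\langle h,H(\mu)h\rangle\ge m\|h\|^2\qquad\forall\,\mu\in U(\hat x),\ h\in B^\perp. \tag{9}$$

**Hypothesis 3.3:** Either $I\subset[0,2]$, or $H(\mu)$ is positive semidefinite on $B^\perp$ for every $\mu\in U(\hat x)$.

The assumptions of Theorem 3.1 imply all three hypotheses with $\nu=1$. Only (8) needs comment. If it failed along a sequence $y_i\to\hat x$, the unit vectors along $y_i-\hat x$ would accumulate at some $d\in C\subset B^\perp$. For $\mu\in U(\hat x)$, the inequality $\psi\ge\sum_j\mu^jf^j$ would then give $\langle d,H(\mu)d\rangle<m$, contrary to (9).

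From now on we normalize $\hat x=0$ and $\hat\psi=0$. We consider sequences with $x_i\to0$ and $x_i\ne0$, so that $\psi(x_i)>0$ for large $i$. Choose $\mu_i\in U(x_i)$, and let

$$\tau_i\triangleq\psi(x_i)^{1/2},\qquad e_i\triangleq\psi(x_i)-\sum_j\mu_i^jf^j(x_i).$$

Two technical lemmas describe an iteration on the scale $\tau_i$. The first does not depend on the step size rule.

**Lemma 3.1:** *Suppose that Hypotheses 3.1 and 3.2 hold and that $\psi(x_i)$ is nonincreasing. Every subsequence has a further subsequence along which*

$$\Big(\frac{x_i}{\tau_i},\frac{x_{i+1}}{\tau_i},\frac{h(x_i)}{\tau_i},\frac{e_i}{\tau_i^2},\frac{\psi(x_{i+1})}{\tau_i^2},\mu_i\Big)\to(d,d_+,h,\epsilon,\psi_+,\mu).$$

*Write $\gamma=\gamma(\mu)$, $H=H(\mu)$, $b=-\langle d,h\rangle$, $w=\|h\|^2$. Then $\mu\in U(0)$, the vectors $d,h$ lie in $B^\perp$, and*

$$m\|d\|^2\le2,\qquad m\|d_+\|^2\le2\psi_+, \tag{10}$$

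$$\gamma b\ge2(1-\epsilon),\qquad\gamma^2w\ge2m(1-\nu\epsilon), \tag{11}$$

$$\langle d,Hd\rangle=\gamma b+\xi,\qquad\langle d,Hh\rangle=-\gamma w-\xi\qquad\text{for some }\xi\ge0. \tag{12}$$

**Proof:** Deferred to Section 7. ∎

In particular, $\underline\gamma\le\gamma\le\bar\gamma\le M$, so that

$$\sigma\triangleq(\gamma+\underline\gamma)/(2M)\in(0,1].$$

The next lemma relates the new value to the step actually taken.

**Lemma 3.2:** *In Lemma 3.1, let the sequence be generated by Algorithm 2.1. Then one of the following holds.*

*(a) $\psi_+=0$ and $d_+=0$.*

*(b) $d_+=d+\lambda h$ for some $\lambda\in[0,2]$, and for every $\omega\in[\lambda/2,1]$,*

$$\psi_+\le1-\omega\epsilon-M\big[\omega(\sigma-\lambda)+\tfrac12\lambda^2\big]w.$$

*(c) $\psi_+\le1-\epsilon-M\sigma w$ and, if Hypothesis 3.3 holds, $\|d_+\|^2\le\|d\|^2-2\sigma b$.*

**Proof:** Deferred to Section 7. ∎

Now let $\bar\lambda\triangleq(\bar\gamma+\underline\gamma)/(2M)\le1$, and define

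$$X(\lambda)\triangleq\Big(1-\frac{m\lambda}{\bar\gamma}\Big)^2,\qquad Y(\lambda)\triangleq1-\frac{mM}{\bar\gamma^2}\big[\lambda^2+2(\bar\lambda-\lambda)\big].$$

In the worst case, these will be the factors by which a step of size $\lambda$ reduces the squared distance and the value, respectively. Their difference is

$$X(\lambda)-Y(\lambda)=\frac m{\bar\gamma^2}P(\lambda),\qquad P(\lambda)\triangleq(M+m)\lambda^2-2(M+\bar\gamma)\lambda+2M\bar\lambda. \tag{13}$$

We have $P(0)>0$ and $P(\bar\lambda)=\bar\lambda[(M+m)\bar\lambda-2\bar\gamma]<0$. Hence the smaller root $\lambda_*$ of $P$ lies in $(0,\bar\lambda)$, and the number $\rho$ in (4) equals $1-m\lambda_*/\bar\gamma$. Since $Y$ increases on $[0,1]$,

$$(1-m/M)^2<\rho^2=X(\lambda_*)=Y(\lambda_*)<Y(\bar\lambda)=q. \tag{14}$$

Thus short steps are bad for the distance but good for the value. We balance the two effects with the potential

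$$V_k(x)\triangleq\psi(x)+\tfrac12k\|x\|^2 .$$

**Lemma 3.3:** *Suppose that Hypotheses 3.1 and 3.2 hold, that $0\le4k\le\underline\gamma-\nu m$, and that either $k=0$ or Hypothesis 3.3 holds. Put $c=m/(m+k)$. If Algorithm 2.1 generates $x_i\to0$ with $x_i\neq0$, then*

$$\limsup_{i\to\infty}\frac{V_k(x_{i+1})}{V_k(x_i)}\le\Phi(c)\triangleq\max_{0\le\lambda\le\bar\lambda}\big[cY(\lambda)+(1-c)X(\lambda)\big].$$

**Proof:** Take a subsequence realizing the upper limit, and refine it by Lemma 3.1. The limit of the quotient is then

$$1+\frac{\Delta}{1+\frac12k\|d\|^2},\qquad\Delta\triangleq\psi_+-1+\tfrac12k(\|d_+\|^2-\|d\|^2). \tag{15}$$

By (10), the denominator is at most $1/c$. In case (a) of Lemma 3.2 the limit is zero, and there is nothing to prove.

Let $s=m/\gamma\le1$. Define $\omega(\lambda)=1$ on $[0,\sigma]$ and $\omega(\lambda)=\max\{\sigma,\lambda/2\}$ on $(\sigma,2]$, and put

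$$A(\lambda)=\omega(\lambda)M(\sigma-\lambda)+\tfrac12(M-k)\lambda^2 .$$

The function $A$ is continuous, and it is nonnegative on $[0,\sigma]$. On $[\sigma,2\sigma]$,

$$A(\lambda)=\tfrac12M[\sigma^2+(\lambda-\sigma)^2]-\tfrac12k\lambda^2\ge\tfrac14(M-2k)\lambda^2\ge0,$$

$$sA'(\lambda)+k=s(M-k)(\lambda-\sigma)+k(1-s\sigma)\ge0.$$

On $[2\sigma,2]$, $A(\lambda)=\frac12\lambda(M\sigma-k\lambda)$, which is nonnegative and nondecreasing because $M\sigma\ge\underline\gamma\ge4k$. Therefore

$$T\triangleq\min_{\lambda\in[0,\sigma]}[sA(\lambda)+k\lambda]=\min_{\lambda\in[0,2]}[sA(\lambda)+k\lambda].$$

Taking $\lambda=\sigma$ and using $M\sigma\le\gamma$, we find

$$0\le T\le\sigma(\tfrac12m+k). \tag{16}$$

We claim that there are numbers $\omega,A,K$ with

$$\Delta\le-\omega\epsilon-Aw-Kb,\qquad\omega\ge\sigma,\quad A\ge0,\quad0\le K\le2k\omega,\quad sA+K\ge T. \tag{17}$$

In case (b), $\|d_+\|^2-\|d\|^2=-2\lambda b+\lambda^2w$, and we take $(\omega,A,K)=(\omega(\lambda),A(\lambda),k\lambda)$. In case (c), we take $(\omega,A,K)=(1,M\sigma,k\sigma)$; then $sA+K\ge\sigma(m+k)\ge T$.

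The relations (17) survive when $A$ is lowered to $\max\{T-K,0\}/s$. Make this change and apply (11):

$$\Delta\le-\frac2\gamma(sA+K)-\epsilon\Big[\omega-\frac2\gamma(\nu sA+K)\Big].$$

Here $\nu sA+K\le\max\{\nu T,K\}$. By (16) and (17),

$$2\nu T\le\sigma(\nu m+4k)\le\omega\gamma,\qquad2K\le4k\omega\le\omega\gamma .$$

The bracket is therefore nonnegative, and $\Delta\le-2T/\gamma$. Hence the limit (15) is at most $1-2cT/\gamma$.

It remains to replace $\gamma$ by $\bar\gamma$. Let $t_\gamma=\sigma/\gamma=(1+\underline\gamma/\gamma)/(2M)$, and let $T$ be attained at $\lambda=\gamma t$ with $0\le t\le t_\gamma$. Since $ck=(1-c)m$,

$$1-\frac{2cT}\gamma=c\Big[1-mMt^2-\frac{2mM}\gamma(t_\gamma-t)\Big]+(1-c)(1-mt)^2. \tag{18}$$

Put $\bar t=\min\{t,t_{\bar\gamma}\}$. As $t_{\bar\gamma}\le t_\gamma\le1/M$, we have $\bar t\le t\le1/M$ and $0\le t_{\bar\gamma}-\bar t\le t_\gamma-t$. So the right side of (18) does not decrease when $(\gamma,t)$ is replaced by $(\bar\gamma,\bar t)$. It then equals $cY(\bar\gamma\bar t)+(1-c)X(\bar\gamma\bar t)$, which is at most $\Phi(c)$. ∎

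**Theorem 3.2:** *Suppose that Hypotheses 3.1 and 3.2 hold, and that Algorithm 2.1 generates a sequence which converges to $\hat x$ without reaching it. Let $q$ and $\rho$ be given by (3) and (4).*

*(a) $Q\le q$.*

*(b) If Hypothesis 3.3 holds and*

$$\bar\gamma\,(\underline\gamma-\nu m)\ge4mM, \tag{19}$$

*then $R\le\rho^2$.*

*(c) If Hypothesis 3.3 holds, then, with or without (19),*

$$R\le\rho^2+c_0(q-\rho^2),\qquad c_0\triangleq\frac{4m}{\underline\gamma+(4-\nu)m}\le1 .$$

Under the assumptions of Theorem 3.1 we have $c_0<1$, so the bound in (c) is strictly below $q$.

**Proof:** (a) Apply Lemma 3.3 with $k=0$, noting that $\Phi(1)=Y(\bar\lambda)=q$.

(b) Since $\psi\le V_k$, Lemma 3.3 gives $R\le\Phi(m/(m+k))$ whenever $0\le k\le k_0\triangleq(\underline\gamma-\nu m)/4$. Let

$$k_*=\frac{mM(1-\lambda_*)}{\bar\gamma-m\lambda_*},\qquad c_*=\frac m{m+k_*}.$$

From $m\le\bar\gamma$ we get $0<k_*\le mM/\bar\gamma\le M$. The derivative of $mY+k_*X$ is

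$$\frac{2m}{\bar\gamma^2}\big[mM(1-\lambda)-k_*(\bar\gamma-m\lambda)\big].$$

It is nonincreasing in $\lambda$ and vanishes at $\lambda_*$. Hence $\Phi(c_*)=\rho^2$ by (14). Condition (19) ensures that $k_*\le k_0$, which proves (b).

(c) If $k_*\le k_0$, then $R\le\rho^2$ as above. Otherwise $c_*<c_0=m/(m+k_0)\le1$. The function $\Phi$ is convex, being a maximum of affine functions, and so

$$R\le\Phi(c_0)\le\rho^2+\frac{c_0-c_*}{1-c_*}(q-\rho^2)\le\rho^2+c_0(q-\rho^2).\qquad∎$$

## 4. Attainment of the Bounds

In the problem below, one function determines every search direction. Two others, with zero multipliers, take turns stopping the line search.

**Theorem 4.1:** *Let $0<\eta<m<M$ and $m\le\underline\gamma\le\bar\gamma\le M$. Take $\gamma_1=\gamma_2=\underline\gamma$ and $\gamma_3=\bar\gamma$. There are $C^2$ functions $f^1,f^2,f^3$ on $\mathbb R^3$ such that*

*(a) their Hessians have eigenvalues in $[m,M]$ at the origin and in $[m-\eta,M+\eta]$ everywhere,*

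*(b) $\hat x=0$, $U(0)=\{(0,0,1)\}$, and Hypotheses 3.1–3.3 hold with $\nu=1$,*

*(c) from a suitable initial point, and for every choice of $I$, Algorithm 2.1 generates a sequence with $Q=q$ and $R=\rho^2$.*

**Proof:** We first choose the iterates and then fit the functions to them.

*The iterates.* Write $x=(u,v^1,v^2)$ and

$$r^j(x)=v^j+\tfrac12(M-m)u^2,\qquad j=1,2.$$

Let $\lambda_i=\bar\lambda$ if $i$ is a perfect square, and $\lambda_i=\lambda_*$ otherwise. With $s=m/\bar\gamma$, put

$$u_0=1,\qquad u_{i+1}=(1-s\lambda_i)u_i,\qquad z_i=s^2u_i^2 .$$

Then $1-m/M\le u_{i+1}/u_i\le\rho$. Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. For $i\ge1$, define $x_i=(u_i,v_i^1,v_i^2)$ by

$$r^{j(i)}(x_i)=M(\lambda_i-\bar\lambda)z_i\le0,\qquad r^{j(i-1)}(x_i)=-\tfrac12P(\lambda_{i-1})z_{i-1}\ge0. \tag{20}$$

Thus $v_i^j=O(u_i^2)$, and

$$h_i\triangleq(x_{i+1}-x_i)/\lambda_i=(-su_i,\,O(u_i^2),\,O(u_i^2)).$$

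Each $r^j(x_i+th_i)$ is a quadratic in $t$ with leading coefficient $\frac12(M-m)z_i$, and (20) prescribes its values at $t=0$ and $t=\lambda_i$. For $j=j(i)$, this and (13) give

$$r^{j(i)}(x_i+th_i)=z_i\big[M(\lambda_i-\bar\lambda)+(\bar\gamma-M\lambda_i)t+\tfrac12(M-m)t^2\big]. \tag{21}$$

For the other index $j=j(i-1)=j(i+1)$, we have $r^j(x_i)\ge0\ge r^j(x_{i+1})$. Hence

$$\begin{aligned}r^j(x_i)+\langle\nabla r^j(x_i),h_i\rangle&=\frac{r^j(x_{i+1})-(1-\lambda_i)r^j(x_i)}{\lambda_i}-\tfrac12(M-m)\lambda_iz_i\\&\le-\tfrac12(M-m)\lambda_*z_i.\end{aligned} \tag{22}$$

The derivative of (21) at $t=\lambda_i$ is $(\bar\gamma-m\lambda_i)z_i$, while $\bar\gamma\langle h_{i+1},h_i\rangle=(\bar\gamma-m\lambda_i)z_i+O(u_i^4)$. Therefore

$$D_i\triangleq\langle\nabla r^{j(i)}(x_{i+1})-\bar\gamma h_{i+1},\,h_i\rangle=O(u_i^4).$$

*The functions.* For $i\ge2$, define the vectors

$$a_i^3=-\bar\gamma h_i-mx_i,\qquad a_i^{j(i)}=0,\qquad a_i^{j(i-1)}=-D_{i-1}h_{i-1}/\|h_{i-1}\|^2 .$$

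All of them are $O(u_i^2)$. Let $\Theta$ be a smooth function which equals one near the origin and is supported in the ball of radius $(1-\rho)/3$. For a large $i_0$, put

$$\pi^j(x)=\sum_{i\ge i_0}\langle a_i^j,x-x_i\rangle\,\Theta\big((x-x_i)/u_i\big),\qquad j=1,2,3.$$

The terms have disjoint supports, which accumulate only at the origin. The $i$-th term, its gradient and its Hessian are $O(u_i^3)$, $O(u_i^2)$ and $O(u_i)$, and $\|x\|$ is comparable to $u_i$ on its support. So $\pi^j$ is of class $C^2$ and vanishes at the origin together with its first two derivatives. For large $i_0$, its Hessian has norm at most $\eta/2$ everywhere. Moreover, $\pi^j(x_i)=0$ and $\nabla\pi^j(x_i)=a_i^j$ for $i\ge i_0$. Define

$$f^3(x)=\tfrac12m\|x\|^2+\pi^3(x),\qquad f^j=f^3+r^j+\pi^j\quad(j=1,2).$$

Part (a) follows. At the origin, the three values are zero and the gradients are $(0,1,0)$, $(0,0,1)$ and $0$. Together with $\psi\ge f^3$, this gives (b). We now start the algorithm at $x_{i_0}$ and check its steps for $i\ge i_0$.

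*The search direction.* Since $\nabla f^3(x_i)=-\bar\gamma h_i$, the vector $h_i$ minimizes $\phi^3(\cdot\,|\,x_i)$. By (21),

$$\phi^{j(i)}(h_i\,|\,x_i)-\phi^3(h_i\,|\,x_i)=\tfrac12(\bar\gamma-\underline\gamma)(z_i-\|h_i\|^2)\le0 .$$

By (22), for $i_0$ large,

$$\phi^{j(i-1)}(h_i\,|\,x_i)-\phi^3(h_i\,|\,x_i)\le-\tfrac12(M-m)\lambda_*z_i+O(u_i^3)<0.$$

Thus $\phi^3$ is the largest model at its own minimizer, and $h(x_i)=h_i$.

*The step size.* By (20), $\psi(x_{i+1})=f^{j(i)}(x_{i+1})$. By the choice of $a_{i+1}^{j(i)}$,

$$\langle\nabla f^{j(i)}(x_{i+1}),h_i\rangle=D_i-D_i=0.$$

The function $f^{j(i)}$ is strongly convex and lies below $\psi$. Hence $\lambda_i\in(0,1]$ is the unique minimizer of $\psi(x_i+\lambda h_i)$ over $\mathbb R$, and the algorithm generates the prescribed points.

*The rates.* By (13) and (20),

$$\psi(x_{i+1})=\tfrac12m\|x_{i+1}\|^2-\tfrac12P(\lambda_i)z_i=\tfrac12mu_i^2\,[\,Y(\lambda_i)+O(u_i^2)\,].$$

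The squares have density zero, so $u_i^{1/i}\to\rho$, and $R=\rho^2$. When $i$ is a large square, $\lambda_{i-1}=\lambda_*$, and so $\psi(x_i)=\frac12mu_i^2(1+o(1))$. Along the squares, therefore, $\psi(x_{i+1})/\psi(x_i)\to Y(\bar\lambda)=q$. With Theorem 3.2(a), this gives $Q=q$. ∎

**Corollary 4.1:** *Fix $m,M,\underline\gamma,\bar\gamma$ and $\nu$. Consider all problems satisfying Hypotheses 3.1–3.3 with these constants, and all nonterminating sequences of Algorithm 2.1 which converge to $\hat x$. The supremum of $Q$ is $q$. The supremum of $R$ lies in $[\rho^2,\ \rho^2+c_0(q-\rho^2)]$, and it equals $\rho^2$ if (19) holds. The same is true, with $\nu=1$, for the class of problems in Theorem 3.1.*

**Proof:** Combine Theorems 3.2 and 4.1. For the last assertion, use Theorem 4.1 with $m+2\eta$ and $M-2\eta$ in place of $m$ and $M$, and let $\eta\to0$. ∎

## 5. Rate of Convergence Using an Armijo Rule

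Lemma 3.1 also applies to the implementable rule of Ref. 2, which has parameters $\alpha,\beta\in(0,1)$.

*Step 2′:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\psi(x_i+\lambda h_i)-\psi(x_i)\le\alpha\lambda\theta(x_i)$.

**Theorem 5.1:** *Suppose that Hypotheses 3.1 and 3.2 hold, and that Algorithm 2.1 with Step 2′ generates a sequence which converges to $\hat x$ without reaching it. Put*

$$t_A=\min\Big\{\frac1{\bar\gamma},\ \frac{\beta(1-\alpha+\delta)}M\Big\},\qquad k_A=\tfrac12\alpha(\underline\gamma-\nu m).$$

*Then*

$$Q\le1-\alpha mt_A,\qquad R\le1-mt_A\,\frac{\alpha m+(2-m/\underline\gamma)k_A}{m+k_A}.$$

Theorem 4.1 of Ref. 2 gives $Q\le1-\alpha\beta\delta m/M$, which is weaker because $t_A>\beta\delta/M$. In the bound on $R$, the factor $\alpha$ is replaced by a fraction which tends to $2$ as $\alpha\underline\gamma/m\to\infty$. We do not claim that these two bounds are attained.

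**Proof:** Fix $k\in[0,k_A]$, and pass to a subsequence as in (15), with $\lambda_i\to\lambda$ in addition. By (7) and Taylor's theorem, there are numbers $M_i\to M$ such that, for $t\in[0,1]$,

$$\psi(x_i+th_i)-\psi(x_i)\le-te_i-\tfrac12t\,(\gamma(\mu_i)+\underline\gamma-M_it)\|h_i\|^2 .$$

In view of (6), such a $t$ passes the test whenever $M_it\le\underline\gamma+(1-\alpha)\gamma(\mu_i)$. Hence $\lambda/\gamma\ge t_A$. The test itself, together with (6) and $\lambda\le1$, gives

$$\Delta\le-\lambda\big[\alpha\epsilon+\tfrac12(\alpha\gamma-k)w+kb\big].$$

Insert (11). The resulting coefficient of $\epsilon$ in the bracket is at least $(\alpha\gamma-\alpha\nu m-2k)/\gamma\ge0$. Therefore

$$\Delta\le-\frac\lambda\gamma\big[\alpha m+(2-m/\gamma)k\big]\le-t_A\big[\alpha m+(2-m/\underline\gamma)k\big].$$

The denominator in (15) is at most $(m+k)/m$. The choices $k=0$ and $k=k_A$ now yield the two bounds. ∎

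## 6. Conclusion

Under the hypotheses of Wiest and Polak, the Pshenichnyi method with exact line search has worst-case convergence ratio $q$. Their bound is therefore sharp exactly when $\delta=1$. It is never sharp for the root rate, whose worst-case value is $\rho^2$ when the weights satisfy (19).

Two questions remain open here. When (19) fails, we have only located the worst-case root rate in an interval with left end $\rho^2$ and length less than $(4m/\underline\gamma)(q-\rho^2)$. When Hypothesis 3.3 fails, we have proved no more about the root rate than $R\le q$.

## 7. Appendix

**Proof of Lemma 3.1:** Write $h_i=h(x_i)$, so that $h_i\to0$. Near the origin, $\psi\ge0$ and the Hessians have no eigenvalue above $2M$. With $t=\underline\gamma/(2M)$, inequality (7) gives, for large $i$,

$$0\le\psi(x_i+th_i)\le\tau_i^2-te_i-\tfrac12t\underline\gamma\|h_i\|^2 .$$

Thus $e_i/\tau_i^2$ and $h_i/\tau_i$ are bounded. By (8) and the monotonicity of the values, so are the other scaled quantities. Choose a subsequence along which they all converge and the support $J$ of $\mu_i$ is constant. Then $\mu\in U(0)$, and (8) gives (10).

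Let $g^j=\nabla f^j(0)$. If $f^j(0)=0$, then

$$f^j(x_i)=\langle g^j,x_i\rangle+O(\tau_i^2),\qquad\phi^j(h_i\,|\,x_i)=\langle g^j,x_i+h_i\rangle+O(\tau_i^2).$$

Both left sides are at most $\tau_i^2$. Dividing by $\tau_i$ shows that $d$ and $d+h$ lie in $C$, and hence $d,h\in B^\perp$.

For $j\in J$, (5) and (6) give $\phi^j(h_i\,|\,x_i)=O(\tau_i^2)$. So $f^j(0)=0$ and $\langle g^j,d+h\rangle=0$. The vectors $\zeta_i=\tau_i^{-1}\sum_j\mu_i^jg^j$ therefore satisfy

$$\langle\zeta_i,d\rangle\le0,\qquad\langle\zeta_i,d+h\rangle=0 .$$

Expanding the gradients in (5) shows that $\zeta_i\to\zeta\triangleq-\gamma h-Hd$. Put $\xi=-\langle\zeta,d\rangle=\langle\zeta,h\rangle\ge0$. Taking the scalar product of $\zeta$ with $d$ and with $h$ gives (12).

Next, expand $\sum_j\mu_i^jf^j(x_i)$ to second order and divide by $\tau_i^2$. In the limit,

$$1-\epsilon=-\xi+\tfrac12\langle d,Hd\rangle=\tfrac12(\gamma b-\xi)=\gamma b-\tfrac12\langle d,Hd\rangle. \tag{23}$$

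This proves the first inequality in (11). For the second, $\|\gamma h+md\|^2\ge0$ gives

$$\gamma^2w\ge2m\big(\gamma b-\tfrac12m\|d\|^2\big).$$

The expression in parentheses is at least $2(1-\epsilon)-1=1-2\epsilon$, by (10) and the first inequality. If (9) holds, it is at least $1-\epsilon$, by (23). ∎

**Proof of Lemma 3.2:** Let $\ell=1-\epsilon-M\sigma w\le1$. The inequality in (b) can be written as

$$\psi_+\le1-\omega+\omega\ell+Mw\lambda(\omega-\lambda/2). \tag{24}$$

Suppose that $w=0$, so that $b=0$. From $\psi(x_{i+1})\le\psi(x_i+h_i)$, (7) and (11), we get $\psi_+\le1-\epsilon\le0$. By (10), case (a) holds.

Now let $w>0$. Since $\lambda_ih_i/\tau_i\to d_+-d$, the steps $\lambda_i$ converge to some $\lambda\in I$, and $d_+=d+\lambda h$.

Write $I\cap[0,2]=[0,\Lambda]$, where $\Lambda\ge1$. Let $t_i$ minimize $\psi(x_i+th_i)$ over $[0,\Lambda]$. By (7), $h_i$ is a descent direction for large $i$, so $t_i>0$. Consider those functions $t\mapsto f^j(x_i+th_i)/\tau_i^2$ which are maximal at $t_i$. By the optimality of $t_i$, some convex combination $p_i$ of them satisfies

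$$p_i'(t_i)=0,\qquad\text{or}\qquad p_i'(t_i)<0\ \text{ and }\ t_i=\Lambda. \tag{25}$$

Along a further subsequence, $t_i\to t_\infty$, and $p_i''$ converges to a constant $\kappa\le Mw$, uniformly on bounded sets. For $\omega\in[0,1]$, Taylor's theorem gives

$$p_i(t_i)=(1-\omega)p_i(0)+\omega[p_i(0)+p_i'(0)]+(t_i-\omega)p_i'(t_i)+\kappa t_i(\omega-t_i/2)+o(1).$$

Indeed, the formula is exact for any quadratic with second derivative $\kappa$, so its error depends only on $p_i''-\kappa$.

Here $p_i(0)\le1$, and $p_i(0)+p_i'(0)\le\ell+o(1)$ by (7). The third term is nonpositive by (25). Since $\psi(x_{i+1})/\tau_i^2\le p_i(t_i)$, we obtain

$$\psi_+\le1-\omega+\omega\ell+\kappa t_\infty(\omega-t_\infty/2)\qquad\forall\,\omega\in[0,1]. \tag{26}$$

If $t_\infty=\lambda$, then (24) follows for $\omega\in[\lambda/2,1]$, and case (b) holds.

Suppose that $t_\infty\ne\lambda$. We claim that $\kappa\le0$ or $t_\infty=2$. Assume instead that $\kappa>0$ and $t_\infty<2$. For large $i$, the second alternative in (25) then forces $t_i=\Lambda=\sup I\ge\lambda_i$. So $p_i'(t_i)(\lambda_i-t_i)\ge0$ under either alternative, and

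$$p_i(\lambda_i)\ge p_i(t_i)+\tfrac12\kappa(\lambda-t_\infty)^2+o(1).$$

This contradicts $p_i(\lambda_i)\le\psi(x_{i+1})/\tau_i^2\le p_i(t_i)$ and proves the claim. Taking $\omega=1$ in (26) now gives $\psi_+\le\ell$. If $\lambda\in[0,2]$, this again implies (24) for $\omega\in[\lambda/2,1]$, and case (b) holds.

There remains the case $\lambda\notin[0,2]$, in which $\psi_+\le\ell$ is the first assertion of (c). If Hypothesis 3.3 holds, then $H$ must be positive semidefinite on $B^\perp$, because $I\not\subset[0,2]$. Expanding $\sum_j\mu_i^jf^j(x_{i+1})$ about $x_i$ and using (5), we find

$$1-\epsilon-\lambda\gamma w+\tfrac12\lambda^2\langle h,Hh\rangle\le\psi_+\le\ell\le1-\epsilon-\sigma\gamma w .$$

Thus $0\le\lambda^2\langle h,Hh\rangle\le2(\lambda-\sigma)\gamma w$. It follows that $\lambda>0$, and hence $\lambda>2$. Put $y=\lambda^2/(2(\lambda-\sigma))>1$, so that $y\langle h,Hh\rangle\le\gamma w$. By (12),

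$$0\le\langle d+yh,H(d+yh)\rangle\le\gamma b+\xi-2y(\gamma w+\xi)+y\gamma w\le\gamma(b-yw).$$

Therefore $\lambda^2w\le2(\lambda-\sigma)b$, and

$$\|d_+\|^2=\|d\|^2-2\lambda b+\lambda^2w\le\|d\|^2-2\sigma b .$$

This is the second assertion of (c). ∎
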